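\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M^2}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\N}[1]{[\![#1]\!]}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Div}{div}

\begin{document}

\title{The Sharp Parabolicity Condition for Forward and Backward Mean-Field Stochastic Partial Differential Equations with Random Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
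\maketitle

\begin{abstract}
\noindent
Tang and Meng proved well-posedness and maximum principles for mean-field stochastic partial differential equations in a Gelfand triple $V\subset H\subset V^*$, with a random leading operator and a diffusion coefficient that is Lipschitz in $H$. We determine how far this Lipschitz condition can be moved from $H$ to $V$. Let $V$ be a Hilbert space, let the leading operator have coercivity constant $\alpha$ and norm at most $C>\alpha$, and let the remaining drift be Lipschitz and of lower order. Let the diffusion coefficient be Lipschitz in $V$, with constant $\beta$ in the state and $\gamma$ in its mean. We prove that the forward equation and its backward counterpart are well posed if
\[
\beta+\gamma\sqrt{1-\alpha^2/C^2}<\sqrt{2\alpha}.
\]
The maximum principles for convex control domains extend to this range. The condition cannot be improved. Whenever it fails and $\gamma>0$, we construct a scalar linear equation on $\R^d$, $d\ge2$, with bounded measurable coefficients, for which both existence and uniqueness fail, forward and backward. We also find the sharp condition for symmetric leading operators. For $\beta=0$ it reads $\gamma(\alpha^{-1/2}-C^{-1/2})<\sqrt2$.
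\end{abstract}

\section{Introduction}

Mean-field stochastic partial differential equations (MF-SPDE) and their backward versions (MF-BSPDE) have received much attention over the last ten years. Building on the finite-dimensional theory of Buckdahn, Li and Peng (2009) and others, Tang and Meng (2016) studied the equation
\begin{equation}\label{eq:intro}
dX=\{-A(t)X+b(t,\E X,X)\}\,dt+g(t,\E X,X)\,dW
\end{equation}
in a Gelfand triple $V\subset H\subset V^*$. Their operator $A$ is random, coercive with constant $\alpha$ and bounded by $C$, and their coefficients $b,g$ are Lipschitz in $H$. They obtained well-posedness of forward and backward equations, and maximum principles. Dumitrescu, \O ksendal and Sulem (2018) treated jumps and more general mean-field operators. Much stronger nonlinearities are allowed by Hong, Hu and Liu (2024), Hong, Li and Liu (2025) and Hong, Liu and Yang (2026). In these three papers the dependence of the noise on the law is still controlled through the norm of $H$, which excludes a term such as $\sigma\cdot\nabla\E X\,dW$.

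Without the mean field, gradient noise is classical. If $g$ is Lipschitz from $V$ to $H$ with constant $\beta$, the equation is well posed under the stochastic parabolicity condition $\beta<\sqrt{2\alpha}$ of Pardoux (1975) and Krylov and Rozovskii (1981). See Brze\'zniak and Veraar (2012) for its sharpness, and Du and Meng (2010) for backward equations. Now suppose that $g$ is also Lipschitz from $V$ to $H$ in the mean, with constant $\gamma$. The usual energy estimate then works if $\beta+\gamma<\sqrt{2\alpha}$. For deterministic $A$, on the other hand, $\gamma$ can be arbitrary (Remark \ref{rmk:cases}). Neither observation tells us what happens for the random operators of Tang and Meng.

Our aim is to settle this question. When $V$ is a Hilbert space, $\alpha<C$, and $b$ is Lipschitz and of lower order, the answer is the condition
\begin{equation}\label{eq:P}
\beta+\gamma\sqrt{1-\frac{\alpha^2}{C^2}}<\sqrt{2\alpha}.
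\end{equation}
For symmetric $A$ it is the weaker condition
\begin{equation}\label{eq:Ps}
\beta+\gamma\sqrt{\frac{(s-\alpha)(C-s)}{(\alpha+C)s-\alpha C}}<\sqrt{2s}\qquad\text{for all }s\in[\alpha,C].
\end{equation}
Unlike the classical condition, both involve the \emph{upper} bound on $A$. Under the relevant condition we prove that the forward and backward equations are well posed, and we extend the maximum principles.

The main result, Theorem \ref{thm:main}, is the converse. Suppose that $\gamma>0$ and the condition fails, even by equality. Then for each $d\ge2$ there is a linear Cauchy problem on $\R^d$, with bounded measurable coefficients obeying the given constants, which has a nonzero solution starting from zero and has no solution for an open dense set of initial values. Its adjoint equation has the same two defects. Strictly beyond the threshold the example is simply
\[
dy=\Div(a\nabla y)\,dt+(\sigma_1\cdot\nabla y+\sigma_2\cdot\nabla\E y)\,dW .
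\]
On the threshold it has arbitrarily small lower order terms, and these cannot be omitted. Sharpness here always refers to the class of all equations with given constants $\alpha,C,\beta,\gamma$.

The proofs use several known ideas. The positive results rest on an energy which weights the mean and the fluctuation differently, as in the mean-field linear-quadratic theory of Yong (2013), and on parameter continuation, as in Tang and Meng (2016). The number $\sqrt{1-\alpha^2/C^2}$ is familiar as the contraction constant of Zarantonello (1960). In the example we prescribe a solution that passes through infinitely many scales in finite time, and choose the coefficients afterwards. This strategy goes back to the counterexamples to unique continuation of Pli\'s (1963) and Miller (1974). Our building blocks are laminates, as in homogenization (see Tartar (2009)), and the standard translation by a Brownian motion. The new point is that a fixed laminate, crossed with a randomly translated one, can remove all diffusion from the mean exactly where the weighted energy estimate stops working.

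Section 2 fixes the notation. Sections 3 and 4 treat the forward and the backward equation, and Section 5 the control problem. Section 6 applies these results to the Cauchy problem and proves that they are sharp. Section 7 contains concluding remarks.

\section{Notations}

Fix $T>0$. Let $W$ be a real Brownian motion on a complete probability space $(\Omega,\mathscr F,\mathbb P)$, with augmented natural filtration $\{\mathscr F_t\}$ and predictable $\sigma$-algebra $\mathscr P$. On the product space $\Omega\times\Omega$, a prime denotes evaluation at the additional variable $\omega'$, and $\E'$ denotes integration in $\omega'$. For a separable Hilbert space $E$ we use the following notation:
\begin{itemize}
\item $\N{\xi}_E=(\E\|\xi\|_E^2)^{1/2}$ is the norm of $L^2(\Omega;E)$;
\item $\M(E)$ is the space of predictable $E$-valued processes with $\int_0^T\N{f(t)}_E^2\,dt<\infty$;
\item $\mathcal S^2(E)$ is the space of continuous adapted processes with $\E\sup_{t}\|f(t)\|_E^2<\infty$.
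\end{itemize}
Throughout, $V\subset H\subset V^*$ is a Gelfand triple of real separable Hilbert spaces with duality $\la\cdot,\cdot\ra$. Tang and Meng allow a reflexive space $V$, but their assumptions on $A$ provide an equivalent Hilbert norm on it. The letter $K$ denotes constants which may change from line to line.

We use It\^o's formula in the following form; see Pr\'ev\^ot and R\"ockner (2007, Theorem 4.2.5) and Du and Meng (2010, Section 3). Let $X\in\M(V)$ satisfy $dX=v\,dt+g\,dW$ with $v\in\M(V^*)$ and $g\in\M(H)$. Suppose that its initial value is in $H$, or that its terminal value is in $L^2(\mathscr F_T;H)$. Then $X\in\mathcal S^2(H)$ and
\begin{gather}
\frac d{dt}\E\|X\|_H^2=2\E\la v,X\ra+\E\|g\|_H^2,\label{eq:ito}\\
\E\sup_t\|X(t)\|_H^2\le K\Big\{\|X(0)\|_H^2+\int_0^T\big(\N X_V^2+\N v_{V^*}^2+\N g_H^2\big)dt\Big\}.\label{eq:sup}
\end{gather}
Identity \eqref{eq:ito} is meant in integrated form. It also applies to $\E X$, and by polarization to inner products. Estimate \eqref{eq:sup} follows from the Burkholder--Davis--Gundy inequality.

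\section{Mean-Field Stochastic Partial Differential Equation}

In this section we study
\begin{equation}\label{eq:F}
dX=\{-A(t)X+b(t,\E X,X)\}\,dt+g(t,\E X,X)\,dW,\qquad X(0)=x\in H.
\end{equation}
All bounds in the assumptions below are uniform in $(t,\omega)$.

\begin{ass}\label{ass:A}
The map $A:[0,T]\times\Omega\to\mathscr L(V,V^*)$ satisfies, for some $0<\alpha<C$ and $\lambda\ge0$ and all $v\in V$:
\begin{enumerate}
\item[(i)] (Measurability) $Av$ is predictable;
\item[(ii)] (Coercivity) $\la Av,v\ra+\lambda\|v\|_H^2\ge\alpha\|v\|_V^2$;
\item[(iii)] (Boundedness) $\|Av\|_{V^*}\le C\|v\|_V$.
\end{enumerate}
\end{ass}

\begin{ass}[Parabolicity]\label{ass:P}
The constants $\beta,\gamma\ge0$ satisfy \eqref{eq:P} (the \emph{general case}), or else $A=A^*$ and they satisfy \eqref{eq:Ps} (the \emph{symmetric case}).
\end{ass}

\begin{ass}\label{ass:bg}
The maps $b$ and $g$, from $[0,T]\times\Omega\times V\times V$ to $V^*$ and to $H$ respectively, are $\mathscr P\otimes\mathscr B(V\times V)$-measurable, with $b(\cdot,0,0)\in\M(V^*)$ and $g(\cdot,0,0)\in\M(H)$. There is $L\ge0$ such that their increments $\Delta b,\Delta g$, corresponding to increments $\Delta x',\Delta x$ of the last two arguments, satisfy for all $v\in V$
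\begin{align*}
|\la\Delta b,v\ra|&\le L(\|\Delta x\|_V+\|\Delta x'\|_V)\|v\|_H+L(\|\Delta x\|_H+\|\Delta x'\|_H)\|v\|_V,\\
\|\Delta g\|_H&\le\beta\|\Delta x\|_V+\gamma\|\Delta x'\|_V+L(\|\Delta x\|_H+\|\Delta x'\|_H).
\end{align*}
\end{ass}

The setting of Tang and Meng (2016, Theorems 3.3 and 3.4) is contained in the case $\beta=\gamma=0$.

\begin{defn}\label{def:F}
A solution of \eqref{eq:F} is a process $X\in\M(V)$ which satisfies the integrated equation in $V^*$.
\end{defn}

To treat the two cases together, put for $s\in[\alpha,C]$
\begin{equation}\label{eq:n}
n(s)=\begin{cases}C^2&\text{in the general case},\\ (\alpha+C)s-\alpha C&\text{in the symmetric case},\end{cases}
\qquad \tau(s)=\sqrt{1-\frac{s^2}{n(s)}},
\end{equation}
and define
\begin{equation}\label{eq:U}
\Upsilon=\max_{\alpha\le s\le C}\big\{\beta+\gamma\tau(s)-\sqrt{2s}\big\}.
\end{equation}
In the general case the maximum is attained at $s=\alpha$. So in both cases the inequality in Assumption \ref{ass:P} says that $\Upsilon<0$.

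In the proofs we may assume that $\lambda=0$. Indeed, let $\lambda_0=\lambda/(C-\alpha)$ and give $V$ the norm $(\|v\|_V^2+\lambda_0\|v\|_H^2)^{1/2}$. In this norm $A+C\lambda_0I$ satisfies Assumption \ref{ass:A} with the same $\alpha,C$ and with $\lambda=0$. We compensate by adding $C\lambda_0x$ to $b$. The $V$-norm has only increased, so Assumption \ref{ass:bg} holds with the same $\beta,\gamma$ and a larger $L$.

The next lemma replaces the usual coercivity inequality. It does not involve $H$.

\begin{lem}\label{lem:key}
Let Assumption \ref{ass:A} hold with $\lambda=0$, and let $A=A^*$ in the symmetric case. If $\Upsilon\le0$, there are $\mu,\delta\ge0$, depending only on $\alpha,C,\beta,\gamma$, such that for all $t$ and all $X\in L^2(\Omega;V)$
\begin{equation}\label{eq:key}
2\E\la A(t)X,X+\mu\E X\ra\ge\big(\beta\N X_V+\gamma\|\E X\|_V\big)^2+\delta\N X_V^2 .
\end{equation}
If $\Upsilon<0$, one can take $\delta>0$.
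\end{lem}

\begin{proof}
Normalize $\N X_V=1$, and put $s=\E\la AX,X\ra\in[\alpha,C]$ and $m=\|\E X\|_V^2\in[0,1]$. Then $\N{X-\E X}_V^2=1-m$. Moreover $\N{AX}_{V^*}^2\le n(s)$. This is clear in the general case. In the symmetric case $A$ is represented by a self-adjoint operator $\tilde A$ on $V$ with spectrum in $[\alpha,C]$, and the bound follows from $(\tilde A-\alpha)(C-\tilde A)\ge0$. Hence
\[
\E\la AX,\E X\ra=s-\E\la AX,X-\E X\ra\ge G(s,m):=s-\sqrt{n(s)(1-m)}.
\]
Let $F(s,m)=2s-(\beta+\gamma\sqrt m)^2$. It suffices to find $\mu,\delta$ with $F+2\mu G\ge\delta$ on $[\alpha,C]\times[0,1]$.

Both $F$ and $G$ are continuous and convex on this rectangle, because $\sqrt m$ and the geometric mean of two nonnegative affine functions are concave. If $G(s,m)\le0$, then $\sqrt m\le\tau(s)$. So $F(s,m)\ge0$ at such a point, with strict inequality if $\Upsilon<0$. Thus $\delta_0:=\min\max(F,G)$ is nonnegative, and it is positive if $\Upsilon<0$.

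By the minimax theorem for continuous convex-concave functions on compact convex sets (Sion (1958)), there is $\vartheta\in[0,1]$ with $(1-\vartheta)F+\vartheta G\ge\delta_0$ everywhere. We have $\vartheta<1$, since $G(s,0)<0$ for $\alpha<s<C$. Take $2\mu=\vartheta/(1-\vartheta)$ and $\delta=\delta_0/(1-\vartheta)$.
\end{proof}

\begin{thm}[{\bf Continuous dependence for MF-SPDE}]\label{thm:Fest}
Let Assumptions \ref{ass:A} and \ref{ass:P} hold, and let $(b,g)$ and $(\bar b,\bar g)$ satisfy Assumption \ref{ass:bg}. Let $X$ and $\bar X$ solve \eqref{eq:F} with data $(x,b,g)$ and $(\bar x,\bar b,\bar g)$. Put $\hat X=X-\bar X$, $\hat b=(b-\bar b)(t,\E\bar X,\bar X)$ and $\hat g=(g-\bar g)(t,\E\bar X,\bar X)$. Then
\begin{equation}\label{eq:Fest}
\E\sup_t\|\hat X(t)\|_H^2+\int_0^T\N{\hat X}_V^2\,dt\le K\Big\{\|x-\bar x\|_H^2+\int_0^T\big(\N{\hat b}_{V^*}^2+\N{\hat g}_H^2\big)dt\Big\},
\end{equation}
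where $K$ depends only on $T,\alpha,C,\lambda,\beta,\gamma,L$ and the norm of the embedding $V\subset H$.
\end{thm}

\begin{proof}
Assume $\lambda=0$, take $\mu$ and $\delta>0$ from Lemma \ref{lem:key}, and set
\[
\cE(t)=\E\|\hat X(t)\|_H^2+\mu\|\E\hat X(t)\|_H^2 .
\]
Let $\Delta b,\Delta g$ be the increments of $b,g$ from $(\E\bar X,\bar X)$ to $(\E X,X)$. By \eqref{eq:ito},
\begin{equation}\label{eq:energy}
\frac{d\cE}{dt}=2\E\la-A\hat X+\Delta b+\hat b,\hat X+\mu\E\hat X\ra+\N{\Delta g+\hat g}_H^2 .
\end{equation}
Assumption \ref{ass:bg} and Minkowski's inequality give
\begin{align*}
|\E\la\Delta b+\hat b,\hat X+\mu\E\hat X\ra|&\le K\N{\hat X}_V\big(\N{\hat X}_H+\N{\hat b}_{V^*}\big),\\
\N{\Delta g+\hat g}_H&\le\beta\N{\hat X}_V+\gamma\|\E\hat X\|_V+2L\N{\hat X}_H+\N{\hat g}_H .
\end{align*}
By \eqref{eq:key} and Young's inequality,
\[
\frac{d\cE}{dt}+\frac\delta2\N{\hat X}_V^2\le K\big(\cE+\N{\hat b}_{V^*}^2+\N{\hat g}_H^2\big).
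\]
Gr\"onwall's inequality bounds the integral on the left of \eqref{eq:Fest}. The supremum is then bounded by \eqref{eq:sup}.
\end{proof}

\begin{thm}[{\bf Existence and uniqueness for MF-SPDE}]\label{thm:Fex}
Under Assumptions \ref{ass:A}--\ref{ass:bg}, equation \eqref{eq:F} has exactly one solution for each $x\in H$, and it belongs to $\mathcal S^2(H)$.
\end{thm}

\begin{proof}
Uniqueness follows from \eqref{eq:Fest}. Call $\rho\in[0,1]$ solvable if the equation with coefficients $(\rho b+b_0,\rho g+g_0)$ has a solution for all $b_0\in\M(V^*)$ and $g_0\in\M(H)$. These coefficients satisfy Assumption \ref{ass:bg} with the same constants. The value $\rho=0$ is solvable by the classical variational theorem (Pr\'ev\^ot and R\"ockner (2007, Theorem 4.2.4)).

Let $\rho_0$ be solvable. Given $X^0\in\M(V)$, let $X$ solve the equation with parameter $\rho_0$ and free terms
\[
b_0+(\rho-\rho_0)b(t,\E X^0,X^0),\qquad g_0+(\rho-\rho_0)g(t,\E X^0,X^0).
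\]
By \eqref{eq:Fest}, the map $X^0\mapsto X$ is Lipschitz on $\M(V)$ with constant $K|\rho-\rho_0|$, where $K$ is independent of $\rho$ and $\rho_0$. If $K|\rho-\rho_0|\le1/2$, it has a fixed point, and so $\rho$ is solvable. Finitely many such steps lead to $\rho=1$.
\end{proof}

\begin{rmk}\label{rmk:cases}
(a) In the symmetric case $h=n(s)/s$ runs through $[\alpha,C]$, and
\[
\frac{\tau(s)^2}s=\frac1\alpha+\frac1C-\frac h{\alpha C}-\frac1h .
\]
The maximum is attained at $h=\sqrt{\alpha C}$. Hence for $\beta=0$ condition \eqref{eq:Ps} becomes
\[
\gamma\big(\alpha^{-1/2}-C^{-1/2}\big)<\sqrt2 .
\]
For example, let $\alpha=1$, $C=2$ and $\beta=0$. The usual energy estimate needs $\gamma<\sqrt2$, condition \eqref{eq:P} allows $\gamma<\sqrt{8/3}$, and \eqref{eq:Ps} allows $\gamma<2+2\sqrt2$.

(b) If $A$ is deterministic and $\lambda=0$, then $\E\la AX,\E X\ra\ge\alpha\|\E X\|_V^2$. If also $\beta<\sqrt{2\alpha}$, then \eqref{eq:key} holds for any $\gamma$, with $\delta>0$ and $\mu$ large. So the restriction on $\gamma$ is due to the randomness of $A$.
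\end{rmk}

\section{Mean-Field Backward Stochastic Partial Differential Equation}

The backward equation corresponding to \eqref{eq:F} is
\begin{equation}\label{eq:B}
dY=\big\{A(t)Y+\E'[f(t,Y',Z',Y,Z)]+f_1(t,Z)+\E[f_2(t,Z)]\big\}dt+Z\,dW,\qquad Y(T)=\xi .
\end{equation}
Tang and Meng (2016, Section 4) treat the case where $f_1=f_2=0$ and $f$ is $H$-valued.

\begin{ass}\label{ass:f}
We have $\xi\in L^2(\mathscr F_T;H)$. The maps $f(t,\omega',\omega,y',z',y,z)$ and $f_i(t,\omega,z)$, where $y,y'\in V$ and $z,z'\in H$, take values in $V^*$. They are predictable ($f$ for the product filtration), and their values at the origin are square integrable. Their increments satisfy, for all $v\in V$,
\begin{gather*}
|\la\Delta f_1,v\ra|\le\beta\|\Delta z\|_H\|v\|_V,\qquad |\la\Delta f_2,v\ra|\le\gamma\|\Delta z\|_H\|v\|_V,\\
\begin{aligned}
|\la\Delta f,v\ra|\le{}&L\big(\|\Delta y\|_V+\|\Delta y'\|_V+\|\Delta z\|_H+\|\Delta z'\|_H\big)\|v\|_H\\
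&+L\big(\|\Delta y\|_H+\|\Delta y'\|_H\big)\|v\|_V .
\end{aligned}
\end{gather*}
\end{ass}

\begin{defn}\label{def:B}
A solution of \eqref{eq:B} is a pair $(Y,Z)\in\M(V)\times\M(H)$ which satisfies the integrated equation in $V^*$.
\end{defn}

Write $\mathbf f(Y,Z)$ for the sum of the last three terms in the drift of \eqref{eq:B}.

\begin{thm}[{\bf Continuous dependence for MF-BSPDE}]\label{thm:Best}
Let Assumptions \ref{ass:A} and \ref{ass:P} hold. Let $(Y,Z)$ and $(\bar Y,\bar Z)$ solve \eqref{eq:B} with data $(\xi,\mathbf f)$ and $(\bar\xi,\bar{\mathbf f})$ satisfying Assumption \ref{ass:f}. Put $\hat Y=Y-\bar Y$, $\hat Z=Z-\bar Z$ and $\hat f=(\mathbf f-\bar{\mathbf f})(\bar Y,\bar Z)$. Then, with $K$ as in Theorem \ref{thm:Fest},
\begin{equation}\label{eq:Best}
\E\sup_t\|\hat Y(t)\|_H^2+\int_0^T\big(\N{\hat Y}_V^2+\N{\hat Z}_H^2\big)dt\le K\Big\{\N{\xi-\bar\xi}_H^2+\int_0^T\N{\hat f}_{V^*}^2\,dt\Big\}.
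\end{equation}
\end{thm}

\begin{proof}
As before we may assume $\lambda=0$, now subtracting $C\lambda_0y$ from $f$. The operator $A^*$ also satisfies Assumption \ref{ass:A}, so Lemma \ref{lem:key} applies to it. We use the inverse of the forward weight:
\[
X=\hat Y-\frac\mu{1+\mu}\E\hat Y,\qquad \cE=\E\|\hat Y\|_H^2-\frac\mu{1+\mu}\|\E\hat Y\|_H^2\ge\frac{\N{\hat Y}_H^2}{1+\mu}.
\]
Then $\hat Y=X+\mu\E X$, and $\N X\le\N{\hat Y}\le(1+\mu)\N X$ in both $V$ and $H$. By \eqref{eq:ito},
\[
\frac{d\cE}{dt}=2\E\la A\hat Y+\E'\Delta f+\Delta f_1+\E\Delta f_2+\hat f,X\ra+\N{\hat Z}_H^2 .
\]
Put $\Gamma=\beta\N X_V+\gamma\|\E X\|_V$. Lemma \ref{lem:key} and Assumption \ref{ass:f} give
\begin{gather*}
2\E\la A\hat Y,X\ra=2\E\la A^*X,X+\mu\E X\ra\ge\Gamma^2+\delta\N X_V^2,\\
|\E\la\Delta f_1+\E\Delta f_2,X\ra|=|\E\la\Delta f_1,X\ra+\E\la\Delta f_2,\E X\ra|\le\Gamma\N{\hat Z}_H .
\end{gather*}
Therefore
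\[
\frac{d\cE}{dt}\ge\big(\Gamma-\N{\hat Z}_H\big)^2+\delta\N X_V^2-K\big(\N{\hat Y}_V+\N{\hat Z}_H\big)\big(\N{\hat Y}_H+\N{\hat f}_{V^*}\big).
\]
Since $\Gamma\le(\beta+\gamma)\N X_V$, the sum of the first two terms is at least $2\delta_1(\N{\hat Y}_V^2+\N{\hat Z}_H^2)$ for some $\delta_1>0$. Hence
\[
\frac{d\cE}{dt}\ge\delta_1\big(\N{\hat Y}_V^2+\N{\hat Z}_H^2\big)-K\big(\cE+\N{\hat f}_{V^*}^2\big).
\]
Gr\"onwall's inequality, applied backward from $T$, bounds $\|\hat Y(0)\|_H^2$ and the integral on the left of \eqref{eq:Best}. Estimate \eqref{eq:sup} bounds the supremum.
\end{proof}

\begin{thm}[{\bf Existence and uniqueness for MF-BSPDE}]\label{thm:Bex}
Under Assumptions \ref{ass:A}, \ref{ass:P} and \ref{ass:f}, equation \eqref{eq:B} has exactly one solution, and $Y\in\mathcal S^2(H)$.
\end{thm}

\begin{proof}
Uniqueness follows from \eqref{eq:Best}. By Du and Meng (2010, Proposition 3.2), the equation $dY=(AY+f_0)dt+Z\,dW$, $Y(T)=\xi$, has a solution for every $f_0\in\M(V^*)$. Suppose that the equation with $\rho_0\mathbf f+f_0$ in place of $\mathbf f$ is solvable for every $f_0$. Map $(Y^0,Z^0)$ to its solution with free term $f_0+(\rho-\rho_0)\mathbf f(Y^0,Z^0)$. By \eqref{eq:Best}, this map is Lipschitz on $\M(V)\times\M(H)$ with constant $K|\rho-\rho_0|$, uniformly in $\rho_0\in[0,1]$. We reach $\rho=1$ as in Theorem \ref{thm:Fex}.
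\end{proof}

\section{Optimal Control of Mean-Field Stochastic Partial Differential Equation}

\subsection{Formulation of the Problem}

Let $\mathscr U$ be a nonempty closed convex subset of a separable Hilbert space $U$. Over all $\mathscr U$-valued $u\in\M(U)$ we minimize
\[
J(u)=\E\Big[\int_0^Tl(t,X,\E X,u)\,dt+\Phi(X(T),\E X(T))\Big],
\]
where $X(0)=x\in H$ and
\begin{equation}\label{eq:state}
dX=\{-AX+BX+h(t,X,\E X,u)\}dt+\{D_1X+D_2\E X+g(t,X,\E X,u)\}dW .
\end{equation}

\begin{ass}\label{ass:C}
\begin{enumerate}
\item[(i)] Assumptions \ref{ass:A} and \ref{ass:P} hold.
\item[(ii)] The linear operators $B:V\to V^*$ and $D_1,D_2:V\to H$ are predictable in the sense of Assumption \ref{ass:A}(i). They satisfy $\|D_1\|\le\beta$, $\|D_2\|\le\gamma$ and $|\la Bx,v\ra|\le L(\|x\|_V\|v\|_H+\|x\|_H\|v\|_V)$.
\item[(iii)] The $H$-valued maps $h,g$ and the real function $l$ are predictable, and $\Phi$ is $\mathscr F_T$-measurable. All four are continuously differentiable in their arguments $x,x'\in H$ and $u\in U$, and are square integrable at the origin. Uniformly in $(t,\omega)$, the derivatives of $h,g$ are bounded and those of $l,\Phi$ grow at most linearly.
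\end{enumerate}
\end{ass}

Define the Hamiltonian $\cH=(h,p)_H+(g,q)_H+l$. For an admissible pair $(\bar u;\bar X)$, a bar on $\cH$ or $\Phi$ denotes evaluation along this pair. The adjoint equation is
\begin{equation}\label{eq:adj}
\begin{aligned}
dp&=-\big\{-A^*p+B^*p+D_1^*q+\E[D_2^*q]+\bar\cH_x+\E\bar\cH_{x'}\big\}dt+q\,dW,\\
p(T)&=\bar\Phi_x+\E\bar\Phi_{x'} .
\end{aligned}
\end{equation}
Equation \eqref{eq:state} is uniquely solvable by Theorem \ref{thm:Fex}. So is \eqref{eq:adj}, by Theorem \ref{thm:Bex} applied to $A^*$ with $f_i(z)=-D_i^*z$.

\subsection{Stochastic Maximum Principle}

With the estimates of Sections 3 and 4, the convex variation argument of Tang and Meng applies throughout the new range.

\begin{thm}[{\bf Necessary and sufficient maximum principle}]\label{thm:MP}
Let Assumption \ref{ass:C} hold. If $\bar u$ is optimal, then for a.e.\ $(t,\omega)$
\begin{equation}\label{eq:min}
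(\bar\cH_u(t),v-\bar u(t))_U\ge0\qquad\text{for all }v\in\mathscr U .
\end{equation}
Conversely, \eqref{eq:min} implies that $\bar u$ is optimal if $\Phi$ is convex and $\cH(t,\cdot,p(t),q(t))$ is convex in $(x,x',u)$.
\end{thm}

\begin{proof}
For an admissible pair $(u;X)$ write $\Xi=(X,\E X,u)$. Apply It\^o's formula to $(p,X-\bar X)_H$. The terms containing $A,B,D_1,D_2$ cancel in expectation, and we obtain
\[
J(u)-J(\bar u)=\E\int_0^T(\bar\cH_u,u-\bar u)_U\,dt+\mathcal R(u).
\]
Here $\mathcal R(u)$ is the sum of
\[
\E\int_0^T\!\!\int_0^1\big(\nabla\cH(\bar\Xi+\rho(\Xi-\bar\Xi))-\nabla\cH(\bar\Xi),\,\Xi-\bar\Xi\big)\,d\rho\,dt,
\]
with $(p,q)$ held fixed, and the analogous Taylor remainder of $\Phi$. Under convexity $\mathcal R\ge0$, which proves the converse.

Now let $\bar u$ be optimal and let $u^\eps=\bar u+\eps(u-\bar u)$. By Theorem \ref{thm:Fest}, both $\Xi^\eps-\bar\Xi$ and $X^\eps(T)-\bar X(T)$ are $O(\eps)$ in $L^2$. The differences of gradients in $\mathcal R(u^\eps)$ tend to zero in measure. Their squares are uniformly integrable by the growth conditions, so they tend to zero in $L^2$. Hence $\mathcal R(u^\eps)=o(\eps)$, and $\E\int_0^T(\bar\cH_u,u-\bar u)_U\,dt\ge0$. To get \eqref{eq:min}, take $u=v$ on an arbitrary predictable set and $u=\bar u$ elsewhere, with $v$ in a countable dense subset of $\mathscr U$.
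\end{proof}

\section{An Application: The Cauchy Problem and Sharpness of the Parabolicity Condition}

\subsection{The Cauchy Problem and the Main Result}

Let $H=L^2(\R^d)$ and $V=H^1(\R^d)$, with $\|v\|_V^2=\int(|v|^2+|\nabla v|^2)\,dz$. Consider
\begin{equation}\label{eq:CF}
\begin{aligned}
dy={}&\{\Div(a\nabla y+b_1y)+b_2\cdot\nabla y\}\,dt\\
&+\{\sigma_1\cdot\nabla y+\sigma_2\cdot\nabla\E y+c_1y+c_2\E y\}\,dW,\qquad y(0)=x\in H,
\end{aligned}
\end{equation}
and its adjoint equation
\begin{equation}\label{eq:CB}
\begin{aligned}
dp={}&-\big\{\Div\big(a^\top\nabla p-b_2p-\sigma_1q-\E[\sigma_2q]\big)-b_1\cdot\nabla p+c_1q+\E[c_2q]\big\}\,dt\\
&+q\,dW,\qquad p(T)=\xi\in L^2(\mathscr F_T;H).
\end{aligned}
\end{equation}
Solutions are understood as in Definitions \ref{def:F} and \ref{def:B}.

\begin{ass}\label{ass:PDE}
The matrix $a$, the vectors $b_i,\sigma_i$ and the scalars $c_i$ are bounded $\mathscr P\otimes\mathscr B(\R^d)$-measurable functions of $(t,\omega,z)$. They satisfy $|\sigma_1|\le\beta$, $|\sigma_2|\le\gamma$ and
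\begin{equation}\label{eq:ell}
a\mathbf v\cdot\mathbf v\ge\alpha|\mathbf v|^2,\qquad|a\mathbf v|\le C|\mathbf v|\qquad(\mathbf v\in\R^d).
\end{equation}
In the symmetric case we also require $a=a^\top$.
\end{ass}

Whatever the values of the constants, It\^o's formula shows that any solutions of \eqref{eq:CF} and \eqref{eq:CB} satisfy
\begin{equation}\label{eq:dual}
\E(y(T),\xi)_H=(x,p(0))_H .
\end{equation}

\begin{thm}[{\bf Sharpness of the parabolicity condition}]\label{thm:main}
Let $T>0$, $0<\alpha<C$, $\beta\ge0$ and $\gamma>0$. Fix either the general or the symmetric case, and define $\Upsilon$ by \eqref{eq:U}.
\begin{enumerate}
\item[(a)] If $\Upsilon<0$, then for all coefficients satisfying Assumption \ref{ass:PDE} and all $x$ and $\xi$, each of \eqref{eq:CF} and \eqref{eq:CB} has exactly one solution.
\item[(b)] If $\Upsilon\ge0$ and $d\ge2$, there are coefficients satisfying Assumption \ref{ass:PDE}, and nonzero $x_*\in H$ and $\xi_*\in L^2(\mathscr F_T;H)$, such that
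\begin{itemize}
\item \eqref{eq:CF} has a nonzero solution for $x=0$, and has no solution if $(x,x_*)_H\ne0$;
\item \eqref{eq:CB} has a nonzero solution for $\xi=0$, and has no solution if $\E(\xi,\xi_*)_H\ne0$.
\end{itemize}
If $\Upsilon>0$, one can take $b_1,b_2,c_1,c_2$ to be zero. If $\Upsilon=0$, one can make their supremum norms arbitrarily small.
\item[(c)] If $\Upsilon=0$, Assumption \ref{ass:PDE} holds and $b_1,b_2,c_1,c_2$ vanish, then \eqref{eq:CF} has at most one solution.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of (a) and (c)]
The operator $A=-\Div(a\nabla\,\cdot\,)$ satisfies Assumption \ref{ass:A} with $\lambda=\alpha$. The other terms of \eqref{eq:CF} satisfy Assumption \ref{ass:bg}. Equation \eqref{eq:CB} has the form \eqref{eq:B}, with operator $A^*$ and $f_i(q)=\Div(\sigma_iq)$, and Assumption \ref{ass:f} holds. So (a) follows from Theorems \ref{thm:Fex} and \ref{thm:Bex}.

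For (c), let $y$ be a solution with $x=0$. Apply Lemma \ref{lem:key} in the space $L^2(\R^d;\R^d)$, to multiplication by $a$ and to $X=\nabla y$. As in \eqref{eq:energy}, it follows that $\E\|y\|_H^2+\mu\|\E y\|_H^2$ is nonincreasing. Hence $y=0$.
\end{proof}

Since \eqref{eq:CF} and \eqref{eq:CB} are instances of \eqref{eq:F} and \eqref{eq:B}, part (b) also shows that Assumption \ref{ass:P} is sharp in the abstract theorems.

To prove (b), we add a deterministic sawtooth in $z_1$ to a randomly translated sawtooth in $z_2$. The first will be the mean of the solution. The matrix $a$ turns the gradient of the sum into the $z_2$ direction, so the mean feels no diffusion. The noise makes up for the dissipation of the second sawtooth. Small changes of the coefficients then let both grow from zero.

\subsection{Three Auxiliary Lemmas}

Let $d\ge2$, and let $e_1,\dots,e_d$ be the standard basis of $\R^d$.

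\begin{lem}\label{lem:M}
Let $s\in[\alpha,C]$, and write $n=n(s)$, $\tau=\tau(s)$, $\nu=s/\sqrt n$, $k=\sqrt{2s}$ and $e=\tau e_1+\nu e_2$. Suppose that
\begin{equation}\label{eq:crit}
\tau>0,\qquad\beta+\gamma\tau=k .
\end{equation}
Then there are a matrix $M$ satisfying \eqref{eq:ell}, symmetric in the symmetric case, and a number $\theta>0$ such that
\begin{equation}\label{eq:M}
Me=\sqrt n\,e_2,\qquad M^\top(\theta e_1+\nu e_2)-k(\beta e+\gamma e_1)=-\sqrt n\,e_2 .
\end{equation}
\end{lem}

\begin{proof}
Since $\tau^2+\nu^2=1$, the vectors $e$ and $e'=\nu e_1-\tau e_2$ are orthonormal. Put $Me_j=\alpha e_j$ for $j\ge3$, and
\[
Me=se-\tau\sqrt n\,e'=\sqrt n\,e_2 .
\]
In the general case put $Me'=\tau\sqrt n\,e+se'=Ce_1$. On the plane spanned by $e_1,e_2$, the matrix $M$ is then $C$ times a rotation, with symmetric part $sI$. In the symmetric case put
\[
Me'=-\tau\sqrt n\,e+(\alpha+C-s)e'=\frac{\alpha C}{\sqrt n}\,e_1-\tau(\alpha+C)\,e_2 .
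\]
On the same plane $M$ is then symmetric, with trace $\alpha+C$ and determinant $s(\alpha+C-s)-(n-s^2)=\alpha C$. So its eigenvalues are $\alpha$ and $C$. In both cases \eqref{eq:ell} holds, $e_1\cdot Me'>0$ and $e_2\cdot Me'\le0$.

The inner product of the second identity in \eqref{eq:M} with $e$ reads $s-k(\beta+\gamma\tau)=-s$, which holds by \eqref{eq:crit}. Its inner product with $e'$ reads
\[
\theta\,e_1\cdot Me'=k\gamma\nu+\tau\sqrt n-\nu\,e_2\cdot Me',
\]
and this defines $\theta>0$.
\end{proof}

Put $t_0=T/3$, $t_1=2T/3$ and $r=r(t)=|t-t_1|$. Call a function $\pi$ on $\R$ \emph{antiperiodic} if $\pi(\zeta+\frac12)=-\pi(\zeta)$. A bounded Borel antiperiodic function has integral zero over every interval of length one.

\begin{lem}\label{lem:phi}
For $0<\eps\le1/(4T)$ there are a Lipschitz function $\phi:[0,T]\times\R\to\R$ and a Borel function $\chi:[0,T]\times\R\to\{-1,1\}$ such that, for every $t$, the function $\phi(t,\cdot)$ is antiperiodic and
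\[
\partial_\zeta\phi(t,\cdot)=r\chi(t,\cdot)\ \text{ a.e.},\qquad|\phi|\le\eps r^2,\qquad|\dot\phi|\le3\eps r .
\]
Here $\dot\phi$ is $\partial_t\phi$ where this derivative exists, and is zero elsewhere.
\end{lem}

\begin{proof}
Let $l_j=3^{-j}/4$ for $j\ge0$. Define the sawtooth $\Lambda_j$ by $\Lambda_j(\zeta)=\zeta$ on $[-l_j,l_j]$ and $\Lambda_j(\zeta+2l_j)=-\Lambda_j(\zeta)$. It is antiperiodic, since $\frac12$ is an odd multiple of $2l_j$. For $l_{j+1}\le l\le l_j$, fold its tips at the heights $\pm l$:
\[
\psi(l,\zeta)=\begin{cases}\Lambda_j(\zeta),&|\Lambda_j(\zeta)|\le l,\\ 2l\operatorname{sgn}\Lambda_j(\zeta)-\Lambda_j(\zeta),&|\Lambda_j(\zeta)|>l.\end{cases}
\]
This formula gives $\Lambda_j$ at $l=l_j$ and $\Lambda_{j+1}$ at $l=l_{j+1}$, so the definitions on adjacent intervals agree. Put $\psi(0,\cdot)=0$. Since $l_j\le3l$, we have $|\psi|\le l$. Also $\psi$ is $2$-Lipschitz in $l\in[0,\frac14]$. For $l>0$ the function $\psi(l,\cdot)$ is continuous, antiperiodic and piecewise linear with slopes $\pm1$.

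Take $\phi(t,\zeta)=r\psi(\eps r,\zeta)$. Let $\chi(t,\cdot)$ be the right derivative of $\psi(\eps r,\cdot)$ for $t\ne t_1$, and let $\chi(t_1,\cdot)=1$. The stated bounds follow.
\end{proof}

To localize in space we use, for $0<\eta\le1$, the weight
\[
w_0(\zeta)=\int_{\zeta-1/2}^{\zeta+1/2}\frac{d\zeta'}{\cosh(\eta\zeta')},\qquad w(z)=\prod_{i=1}^dw_0(z_i),\qquad\ell=\frac{\nabla w}w .
\]

\begin{lem}\label{lem:w}
The function $w$ is smooth, positive and in $L^2(\R^d)$, and $|\ell|\le\sqrt d\,\eta$. Let $\eta=1$, let $\pi$ be bounded, Borel and antiperiodic, and let $j\in\{0,2\}$. Then $\pi(z_i)\partial_i^jw$ is the divergence of the vector field
\[
e_i\,\frac{w(z)}{w_0(z_i)}\int_{-\infty}^{z_i}w_0^{(j)}\pi\,d\zeta,
\]
and this field is bounded by $Kw\sup|\pi|$ with an absolute constant $K$.
\end{lem}

\begin{proof}
The function $E(\zeta)=1/\cosh(\eta\zeta)$ satisfies $|E'|\le\eta E$, $|E''|\le\eta^2E$ and $e^{-\eta|\zeta|}\le E\le2e^{-\eta|\zeta|}$. Hence $|w_0'|\le\eta w_0$, $|w_0''|\le\eta^2w_0$, and $w_0$ is comparable to $e^{-\eta|\zeta|}$. By Fubini's theorem,
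\[
\int_\R w_0^{(j)}\pi\,d\zeta=\int_\R E^{(j)}(\zeta')\int_{\zeta'-1/2}^{\zeta'+1/2}\pi(\zeta)\,d\zeta\,d\zeta'=0 .
\]
So for $z_i>0$ the integral over $(-\infty,z_i)$ is minus the integral over $(z_i,\infty)$. For $\eta=1$ and either sign of $z_i$, it is therefore bounded by $Ke^{-|z_i|}\sup|\pi|$.
\end{proof}

\subsection{Construction of the Example}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
\emph{Step 1: choice of parameters.} If $\Upsilon=0$, let $s$ attain the maximum in \eqref{eq:U}. In the general case $s=\alpha$. In the symmetric case $s\ne C$, because the value at $\alpha$ is larger than the value at $C$. In that case also $s\ne\alpha$, because $\gamma>0$ and $\tau$ has right derivative $+\infty$ at $\alpha$. So $\tau(s)>0$ in both cases, and \eqref{eq:crit} holds.

If $\Upsilon>0$, choose $s\in(\alpha,C)$ with $\beta+\gamma\tau(s)>\sqrt{2s}$. Increase $\alpha$ and decrease $C$ slightly, so that these strict inequalities persist. Then multiply $(\beta,\gamma)$ by a factor in $(0,1)$ so that \eqref{eq:crit} holds. We use these modified constants in Steps 2 and 3. They leave room to perturb $a$ and $\sigma_2$ within the original class.

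In either case let $n,\tau,\nu,k,e,M,\theta$ be as in Lemma \ref{lem:M}. Below, $K$ does not depend on $\eps$ or $\eta$.

\medskip\noindent
\emph{Step 2: the processes.} Let $\Theta_0$ be a function of $W(t_0)$ which is uniformly distributed on $[0,1]$. For $t\ge t_0$ put
\[
\Theta(t)=\Theta_0+\kappa\,(W(t)-W(t_0)),\qquad\kappa=k/\nu .
\]
Then $\Theta(t)$ is uniform modulo $1$, and $\nu\kappa^2/2=\sqrt n$. Denote by $\phi_1,\dot\phi_1,\chi_1$ the values of $\phi,\dot\phi,\chi$ at $(t,z_1)$, and by $\phi_2,\dot\phi_2,\chi_2$ their values at $(t,z_2+\Theta(t))$. The first three are deterministic, while $\E\phi_2=\E\chi_2=0$. In the sense of distributions in $z$,
\begin{equation}\label{eq:dphi}
d\phi_2=\Big\{\dot\phi_2+\frac{\kappa^2}2\partial_2(r\chi_2)\Big\}dt+\kappa r\chi_2\,dW .
\end{equation}
To see this, take $\varphi\in C_c^\infty(\R)$ and write $\int\phi_2\varphi\,dz_2=\int\phi(t,\zeta)\varphi(\zeta-\Theta(t))\,d\zeta$. For fixed $\zeta$, apply the product rule to the Lipschitz function $\phi(\cdot,\zeta)$ and the It\^o process $\varphi(\zeta-\Theta)$. Then integrate in $\zeta$, using the stochastic Fubini theorem.

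For $m\in\{\tau,\theta\}$ and $t\in[t_0,T]$ define
\[
v_m=w\,(m\phi_1+\nu\phi_2).
\]
Then $v_m(t_1)=0$, and \eqref{eq:dphi} gives
\begin{equation}\label{eq:dv}
dv_m=(\Div F+R_m)\,dt+Q\,dW,
\end{equation}
where
\[
F=\sqrt n\,wr\chi_2\,e_2,\qquad Q=kwr\chi_2,\qquad R_m=w(m\dot\phi_1+\nu\dot\phi_2)-\sqrt n\,r\chi_2\,\partial_2w .
\]
With the orthogonal matrix $S=\operatorname{diag}(\chi_1,\chi_2,1,\dots,1)$ we have
\begin{equation}\label{eq:grad}
\nabla v_m-\ell v_m=wrS(me_1+\nu e_2),\qquad\nabla\E v_m-\ell\,\E v_m=mwrSe_1 .
\end{equation}
We use \eqref{eq:grad} to define these gradients at every point. By Lemmas \ref{lem:phi} and \ref{lem:w},
\begin{equation}\label{eq:small}
|v_m|+|\E v_m|\le K\eps wr,\qquad|R_m|\le K(\eps+\eta)wr .
\end{equation}
In particular $v_m$, $\nabla v_m$, $F$, $Q$ and $R_m$ are bounded by $Kw$. So $v_m$ is a bounded $V$-valued process, and \eqref{eq:dv} holds in $V^*$. For small $\eps$ we also have
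\begin{equation}\label{eq:lower}
|\nabla v_m|\ge\nu wr/2,\qquad|\nabla\E v_\tau|\ge\tau wr/2 .
\end{equation}
Finally, $r\chi_2\partial_2w=\partial_2(\phi_2\partial_2w)-\phi_2\partial_2^2w$, and $\dot\phi_1,\dot\phi_2,\phi_2$ are antiperiodic in their space variable. So for $\eta=1$, Lemma \ref{lem:w} provides a predictable vector field $G_m$ with
\begin{equation}\label{eq:G}
R_m=\Div G_m,\qquad|G_m|\le K\eps wr .
\end{equation}

\medskip\noindent
\emph{Step 3: the leading coefficients.} Put
\[
a^0=SMS,\qquad\sigma_1^0=\beta\chi_2Se,\qquad\sigma_2^0=\gamma\chi_2Se_1 .
\]
These satisfy Assumption \ref{ass:PDE}. Write $y=v_\tau$, $p=v_\theta$ and $q=Q$. We have $\sigma_1^0q=k\beta wrSe$, and $\sigma_2^0q=k\gamma wr\chi_1e_1$ is deterministic. Hence \eqref{eq:grad}, \eqref{eq:M} and \eqref{eq:crit} give
\begin{align}
a^0(\nabla y-\ell y)&=F,\label{eq:I1}\\
\sigma_1^0\cdot(\nabla y-\ell y)+\sigma_2^0\cdot(\nabla\E y-\ell\,\E y)&=Q,\label{eq:I2}\\
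(a^0)^\top(\nabla p-\ell p)-\sigma_1^0q-\E[\sigma_2^0q]&=-F.\label{eq:I3}
\end{align}
We next choose the coefficients so that $y$ satisfies the forward equation on $(t_1,T]$ and $(p,q)$ satisfies the backward equation on $(t_0,t_1)$. Note that $r>0$ on both intervals.

\medskip\noindent
\emph{Step 4: the case $\Upsilon=0$.} On both intervals take $a=a^0$ and $\sigma_i=\sigma_i^0$. On $(t_1,T]$ take
\[
b_1=-a^0\ell,\qquad b_2=R_\tau\frac{\nabla y}{|\nabla y|^2},\qquad c_1=-\sigma_1^0\cdot\ell,\qquad c_2=-\sigma_2^0\cdot\ell .
\]
By \eqref{eq:I1} and \eqref{eq:I2}, the drift of \eqref{eq:CF} at $y$ is $\Div F+R_\tau$, and its diffusion term is $Q$. On $(t_0,t_1)$ take
\[
b_1=0,\qquad b_2=(a^0)^\top\ell,\qquad c_1=-R_\theta/Q,\qquad c_2=0 .
\]
By \eqref{eq:I3}, the drift of \eqref{eq:CB} at $(p,q)$ is $\Div F+R_\theta$. Both agree with \eqref{eq:dv}. By \eqref{eq:small}, \eqref{eq:lower} and $|Q|=kwr$, all the $b_i$ and $c_i$ are bounded by $K(\eps+\eta)$, which can be made arbitrarily small.

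\medskip\noindent
\emph{Step 5: the case $\Upsilon>0$.} Take $\eta=1$, $b_i=0$, $c_i=0$ and $\sigma_1=\sigma_1^0$. For $\mathbf u\ne0$, the symmetric matrix
\[
\Sigma(\mathbf u,\mathbf v)=\frac{\mathbf u\mathbf v^\top+\mathbf v\mathbf u^\top}{|\mathbf u|^2}-\frac{(\mathbf u\cdot\mathbf v)\,\mathbf u\mathbf u^\top}{|\mathbf u|^4}
\]
maps $\mathbf u$ to $\mathbf v$ and has norm at most $3|\mathbf v|/|\mathbf u|$. On $(t_1,T]$ take
\[
a=a^0+\Sigma\big(\nabla y,\;G_\tau-a^0\ell y\big),\qquad
\sigma_2=\sigma_2^0-\big(\sigma_1^0\cdot\ell\,y+\sigma_2^0\cdot\ell\,\E y\big)\frac{\nabla\E y}{|\nabla\E y|^2}.
\]
By \eqref{eq:I1} and \eqref{eq:I2}, we have $a\nabla y=F+G_\tau$ and $\sigma_1\cdot\nabla y+\sigma_2\cdot\nabla\E y=Q$. On $(t_0,t_1)$ take
\[
a=a^0+\Sigma\big(\nabla p,\;-G_\theta-(a^0)^\top\ell p\big),\qquad\sigma_2=\sigma_2^0 .
\]
By \eqref{eq:I3}, we have $a^\top\nabla p-\sigma_1q-\E[\sigma_2q]=-F-G_\theta$. In view of \eqref{eq:G}, both equations again reduce to \eqref{eq:dv}. By \eqref{eq:small}--\eqref{eq:G}, $|a-a^0|+|\sigma_2-\sigma_2^0|\le K\eps$, and $a-a^0$ is symmetric. So for small $\eps$, Assumption \ref{ass:PDE} holds with the original constants.

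\medskip\noindent
\emph{Step 6: conclusion.} For $t\in[0,t_0]\cup\{t_1\}$, let $a=\alpha I$ and let all other coefficients vanish.

Define $y_*=0$ on $[0,t_1]$ and $y_*=v_\tau$ on $[t_1,T]$. Since $v_\tau(t_1)=0$, this process solves \eqref{eq:CF} with $x=0$. Its terminal value $\xi_*=y_*(T)$ has mean $\tau w\,\phi(T,z_1)\ne0$.

Define $(p_*,q_*)=(0,0)$ on $[t_1,T]$ and $(p_*,q_*)=(v_\theta,Q)$ on $(t_0,t_1)$. On $[0,t_0]$ let it be the solution of $dp_*=-\alpha\Delta p_*\,dt+q_*\,dW$ with $p_*(t_0)=v_\theta(t_0)$, where $\Delta$ is now the Laplacian. This pair solves \eqref{eq:CB} with $\xi=0$. Since $\mathscr F_0$ is trivial and the heat semigroup is injective on $H$,
\[
x_*:=p_*(0)=\E p_*(0)=e^{\alpha t_0\Delta}\big[\theta w\,\phi(t_0,z_1)\big]\ne0 .
\]
If \eqref{eq:CF} has a solution with initial value $x$, pairing it with $(p_*,q_*)$ in \eqref{eq:dual} gives $(x,x_*)_H=0$. If \eqref{eq:CB} has a solution with terminal value $\xi$, pairing it with $y_*$ gives $\E(\xi_*,\xi)_H=0$.
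\end{proof}

\subsection{Consequences for Linear-Quadratic Control and for Kernel Interactions}

Following Tang and Meng (2016, Section 6.2), add a control $u\in\M(H)$ to both the drift and the diffusion term of \eqref{eq:CF}, and take the cost
\[
J(u)=\E\|y(T)\|_H^2+\|\E y(T)\|_H^2+\E\int_0^T\big(\|y\|_H^2+\|\E y\|_H^2+\|u\|_H^2\big)dt .
\]

\begin{cor}
If Assumption \ref{ass:PDE} holds and $\Upsilon<0$, this problem has a unique optimal control. It is $\bar u=-\frac12(p+q)$, where $(p,q)$ solves \eqref{eq:adj}. For the coefficients constructed in Theorem \ref{thm:main}(b) and any $x\in H$, the controls that admit a state lie in a closed affine hyperplane of $\M(H)$, and no control has a unique state.
\end{cor}

\begin{proof}
If $\Upsilon<0$, the state is a continuous affine function of $u$. So $J$ is continuous, strictly convex and coercive, and it has a unique minimizer. Theorem \ref{thm:MP} gives $p+q+2\bar u=0$.

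For the coefficients of Theorem \ref{thm:main}(b), It\^o's formula shows that a state can exist only if
\[
(x,x_*)_H+\E\int_0^T(u,p_*+q_*)_H\,dt=0 .
\]
This defines a closed affine hyperplane, because $\E(p_*+q_*)=\theta w\phi_1\ne0$ on $(t_0,t_1)$. Adding a multiple of $y_*$ to a state gives another state.
\end{proof}

\begin{rmk}
Tang and Meng also study equations with the noise $\E'[g(t,\omega',\omega,X',X)]\,dW$. Under their Lipschitz condition in $H$, the two forms have the same theory. Under the bounds of Assumption \ref{ass:bg} they differ: the sharp condition for the kernel form is $\beta+\gamma<\sqrt{2\alpha}$.

Sufficiency follows from the proofs of Section 3 with $\mu=0$. For necessity it is enough to consider $\beta+\gamma=\sqrt{2\alpha}$. Carry out Step 2 with $\nu=1$, $n=\alpha^2$, $k=\sqrt{2\alpha}$ and $m=0$. For $y=v_0$ and $D=\partial_2-\ell\cdot e_2$ we have $Dy=wr\chi_2$. Hence
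\[
F=\alpha(\nabla y-\ell y),\qquad Q=\beta Dy+\gamma\,\E'[\chi_2\chi_2'Dy'],\qquad R_0=b_2\cdot\nabla y,
\]
where $b_2=R_0\nabla y/|\nabla y|^2$ is bounded. By \eqref{eq:dv}, the process $y\mathbf 1_{[t_1,T]}$ is a nonzero solution, with zero initial value, of a linear homogeneous equation in kernel form. Its leading operator is the deterministic operator $-\alpha\Delta$.
\end{rmk}

\section{Conclusion}

The theory of Tang and Meng for \eqref{eq:intro} extends to diffusion coefficients that are Lipschitz in $V$ in both the state and its mean. In terms of the constants $\alpha<C$, $\beta$ and $\gamma>0$, it extends exactly as far as \eqref{eq:P}, or \eqref{eq:Ps} for symmetric operators. In this range the forward and backward equations are well posed and the maximum principles remain valid. Outside it, existence and uniqueness already fail for scalar linear equations in every dimension $d\ge2$.

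The examples use two space directions and discontinuous coefficients. The conditions remain sufficient for scalar equations with $d=1$ and for coefficients that are continuous in space, but we do not claim that they are sharp within those smaller classes.

\end{document}
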